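# Optimization over Positive Semidefinite Matrices in Memory Independent of the Number of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient methods for optimization over $n\times n$ positive semidefinite matrices store either one number for each of the $m$ measurements or one vector for each of about $1/\epsilon$ rank-one updates. We show that least squares problems and semidefinite programs need neither. Under the usual normalization, they can be solved to accuracy $\epsilon$ in $O(n+\mathrm{poly}(\epsilon^{-1}\log n))$ machine words, for any $m$ and any solution rank. The number of passes over the data is quasi-polynomial in $\epsilon^{-1}\log n$, and it is polynomial for matrix completion. Consequently, a rank-$r$ matrix that is stably determined by its measurements can be recovered to any accuracy in $O(nr)$ words, for condition numbers up to a fixed power of $n$. The main idea is that sketches of length about $n^{2/3}$ turn the entire run of the optimization method into a linear recurrence, from which its vectors can be recomputed on demand.

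## 1 Introduction

We study the problem

$$
\begin{array}{ll}\text{minimize}&F(X)=\tfrac12\|\mathcal G(X)\|^2+\mathbf{tr}(CX)\\ \text{subject to}&X\in\mathbf S^n_+,\end{array}\tag{1}
$$

where $\mathcal G(X)=(\mathbf{tr}(G_1X),\dots,\mathbf{tr}(G_mX))$ and the matrices $C,G_1,\dots,G_m$ are symmetric. The choice $C=\gamma I-\sum_i g_iG_i$ gives least squares with a trace penalty, which covers phase retrieval and matrix completion. The data are read-only and may be scanned repeatedly. We ask how much working memory is needed.

Duchi, Hinder, Naber, and Ye [10] solve (1) by conic descent (CD), which adds one rank-one term per iteration and reaches error $\epsilon$ in $O(1/\epsilon)$ iterations. Keeping all of its factors takes $O(n/\epsilon)$ words. They instead keep $\mathcal G(X)$ and a sketch of $X$ with $r$ columns. This takes $O(m+nr)$ words, so they assume that $m$ is far below $n^2$. We remove that assumption without returning to $O(n/\epsilon)$ memory.

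**Prior work on storage-optimal methods** The $O(m+nr)$ bound originates in [21] and was extended to semidefinite programs in [9, 20]; see also [14, 17, 19]. It is called optimal because these methods use an oracle whose output has length $m$. That argument does not apply when the measurements can be read one at a time.

Methods that store explicit factors avoid the term $m$, but their memory is $n$ times the rank of the iterate [3, 12, 13]. This rank can be forced to be of order $1/\epsilon$: consider minimizing $\frac12\|X\|_F^2-\mathbf{tr}X$ subject to $\mathbf{tr}X\le1$. Even when the solution has low rank, general guarantees for the Burer-Monteiro factorization require a rank that grows with the condition number [22].

Matrix multiplicative weights describes its iterate by $O(\epsilon^{-2}\log n)$ indices if each measurement need only be matched to within $\epsilon\|G_i\|$ [1, 4]. For dense data this is much weaker than a bound on the Euclidean residual. For example, a unit-trace matrix with entries of order $1/n$ is matched entrywise by zero until $\epsilon$ is about $1/n$. For the Euclidean residual, we know of no earlier method that improves polynomially on $\min\{m+n,\,n/\epsilon\}$ words without time exponential in a power of $1/\epsilon$.

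**Memory and recomputation** Intermediate vectors can always be recomputed instead of stored. General techniques for this [2, 7] take time exponential in the depth of the computation, which here is a power of $1/\epsilon$. Linear recurrences are much easier, because Savitch's doubling argument [16] reduces their depth to a logarithm. The iterations of CD are not linear, since each one multiplies previously computed vectors together. Our main step is to remove this nonlinearity at a small cost in memory.

**Contributions**

- We solve (1), and semidefinite programs with any number of equality constraints, using a constant number of vectors of length $n$ and a record of size $n^{2/3}\mathrm{poly}(\epsilon^{-1}\log n)$. Words have logarithmic length, so nothing is hidden in the precision.
- We recover a stably determined rank-$r$ matrix to any accuracy in $O(nr)$ words, without a restricted isometry assumption. The condition number enters the memory additively.
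- We obtain a polynomial number of passes for matrix completion. We also show that polynomial time in general would give a polynomial-time solver for well-conditioned linear systems in polynomially sublinear space.

These results have limits. They cover quadratic objectives, whereas [10] allows any smooth convex loss. The general pass count is not polynomial, and the exponents are too large for the method to be practical.

**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the nuclear norm. The entrywise product is $\circ$, and the $e_a$ are the standard basis vectors. We set $\mathcal D=\{X\in\mathbf S^n_+\mid\mathbf{tr}X\le1\}$ and $\mathrm{qp}(x)=\exp(O(\log^2x))$. Throughout, $n\ge3$ and $0<\epsilon\le1/2$.

## 2 Algorithm

We first minimize over $\mathcal D$; Section 3 removes the trace bound. Scale $F$ so that

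$$
\|C\|\le1\quad\text{and}\quad\|\mathcal G(X)\|\le\|X\|_1\ \text{ for all symmetric }X.\tag{2}
$$

The second condition says that the smoothness constant of [10] is at most one. The data entries are multiples of $2^{-b}$ of magnitude at most $2^b$, where $b\ge\log(mn/\epsilon)$. A *word* has $O(b)$ bits.

One pass over the data, with $O(n)$ words of memory, evaluates $Cw$ or the trilinear map

$$
T(u,v,w)=\sum_{i=1}^m(u^TG_iv)\,G_iw .
$$

It can equally evaluate them modulo an odd prime that fits in a word. These operations suffice, because for $X=\sum_i\alpha_iq_iq_i^T$,

$$
\nabla F(X)w=Cw+\sum_i\alpha_iT(q_i,q_i,w).\tag{3}
$$

Let $\Lambda\ge1$ be a known number such that

$$
\sum_{a,c=1}^n\|T(u,e_a,e_c)\|^2\le\Lambda n\|u\|^2\quad\text{for all }u.\tag{4}
$$

The left side equals $\sum_a\|\sum_i(u^TG_ie_a)G_i\|_F^2$. By (2), this is at most $L_Fn\|u\|^2$, where $L_F=\max_X\|\mathcal G(X)\|^2/\|X\|_F^2$. Every instance can be scaled so that $L_F\le1$, as is done in [20], and then **$\Lambda=1$**. We keep $\Lambda$ in order to allow the weaker scaling (2).

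**Sketches** We use CountSketch [5]. Let $s\le n$ be a power of two. Draw pairwise independent uniform buckets $\pi(a)\in\{1,\dots,s\}$ and, independently, four-wise independent signs $\zeta_a$. Define

$$
(Pu)_a=\zeta_a\sum_{c:\,\pi(c)=\pi(a)}\zeta_cu_c .
$$

The vector $Pu$ is determined by $s$ bucket sums and a seed of $O(\log n)$ bits. We have $\mathbf EPu=u$, and for every $z$,

$$
\mathbf E\,(z^T(Pu-u))^2=\frac1s\sum_{a<c}(z_au_c+z_cu_a)^2\le\frac2s\|z\|^2\|u\|^2.\tag{5}
$$

**Linearization** The error $Pu-u$ is about $\sqrt{n/s}$ times as long as $u$. Nevertheless, $T$ is well approximated by its first-order expansion at the sketched vectors. For independent sketching matrices $P,Q,R$, define

$$
\tilde T(u,v,w)=T(u,Qv,Rw)+T(Pu,v,Rw)+T(Pu,Qv,w)-2T(Pu,Qv,Rw).
$$

Write $Pu=u+\xi$, $Qv=v+\xi'$, and $Rw=w+\xi''$. As in debiased estimation [6], the terms that contain only one error cancel:

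$$
T(u,v,w)-\tilde T(u,v,w)=T(\xi,\xi',w)+T(\xi,v,\xi'')+T(u,\xi',\xi'')+2T(\xi,\xi',\xi'').
$$

The four terms on the right have mean zero and are uncorrelated.

The form $z^TT(u,v,w)=\sum_i(u^TG_iv)(z^TG_iw)$ has symmetries that move any argument to the first position. So by (4), fixing any one argument at a unit vector leaves a tensor of squared Frobenius norm at most $\Lambda n$. The whole tensor has squared Frobenius norm at most $\Lambda n^2$. Applying (5) to each error in turn gives, for $\|u\|,\|v\|,\|w\|\le1$,

$$
\mathbf E\,\|T(u,v,w)-\tilde T(u,v,w)\|^2\le3\Big(\frac2s\Big)^2\Lambda n+4\Big(\frac2s\Big)^3\Lambda n^2\le\frac{44\Lambda n^2}{s^3}.\tag{6}
$$

Thus sketches slightly longer than $(\Lambda n^2)^{1/3}$ suffice.

Algorithm 1 uses $\tilde T$ in place of $T$ in (3). Its outer update is the conditional gradient step of [13], that is, CD with its two line searches replaced by fixed values. Its inner loop is the power method. The matrix in square brackets is never formed. Appendix A specifies the parameters and the rounding.

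---
**Algorithm 1** Rank-one descent with linearized products

---
1: **for** $t=0,\dots,K-1$ **do**
2: &emsp; $\alpha_i=\frac{2(i+1)}{t(t+1)}$ for $0\le i<t$, $\ [X_t=\sum_{i<t}\alpha_iq_iq_i^T]$
3: &emsp; **repeat** $H$ times
4: &emsp;&emsp; $w_0=c_0\omega$, with fresh four-wise independent signs $\omega$ and $c_0\approx n^{-1/2}$
5: &emsp;&emsp; **for** $j=1,\dots,J$ **do**
6: &emsp;&emsp;&emsp; draw fresh $P,Q,R$ and record $Pq_i$, $Qq_i$ $(i<t)$ and $Rw_{j-1}$
7: &emsp;&emsp;&emsp; $y_j=w_{j-1}-\frac14\big(Cw_{j-1}+\sum_{i<t}\alpha_i\tilde T(q_i,q_i,w_{j-1})\big)$
8: &emsp;&emsp;&emsp; $w_j=c_jy_j$, with $c_j\approx1/\max\{\|y_j\|,1/4\}$
9: &emsp;&emsp; **end for**
10: &emsp; **end repeat**
11: &emsp; $q_t=w_{j-1}$ for the run and the step $j\ge1$ with the smallest $c_j$
12: **end for**

---

**The ledger** The algorithm does not keep the vectors $w_j,y_j,q_t$. It keeps only the seeds, bucket sums, scalars, and indices, which we call the *ledger*. Every term of $\tilde T$ has at most one unsketched argument. Therefore, once the ledger is fixed, the vectors $x_1,x_2,\dots$ created by the algorithm satisfy a linear recurrence

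$$
x_j=f_j+\sum_{i<j}A_{ji}x_i.\tag{7}
$$

From the ledger we can produce $f_j$, or apply $A_{ji}$ to a vector, in $O(K)$ passes. When the algorithm needs to sketch a vector or measure its length, it regenerates that vector by the following lemma, which is proved in Appendix F.

**Lemma 1.** *Let $x_1,\dots,x_N$ satisfy (7) and have entries of magnitude at most $2^\beta$. Suppose that the entries of $f_j$ and $A_{ji}$ are multiples of $2^{-\beta}$, and that $\beta+\log N=O(b)$. Suppose also that, modulo any odd prime that fits in a word, we can produce $f_j$ and apply $A_{ji}$ using $O(n)$ words. Then any $x_j$ can be computed with entrywise error at most $2^{-\beta}$ using $O(n+\log N)$ words and $bN^{O(\log N)}$ such operations.*

The lemma makes no stability assumption. This matters because products of the $A_{ji}$ can be exponentially large.

## 3 Theory

### 3.1 Memory and accuracy

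Theorem 1 is our main result, and Appendix A contains its proof.

**Theorem 1.** *Assume (2) and (4). Algorithm 1 uses*

$$
O\big(n+\Lambda\,\epsilon^{-13}\log^8(n/\epsilon)\big)
$$

*words and $b\cdot\mathrm{qp}(\epsilon^{-1}\log n)$ passes. With probability at least $9/10$, its ledger describes a matrix $X\in\mathcal D$, given as a sum of $O(1/\epsilon)$ rank-one terms, with $F(X)\le\min_{\mathcal D}F+\epsilon$. All factors of $X$ can be regenerated, one at a time, within the same bounds.*

When $\Lambda=1$ and $\epsilon\ge n^{-1/14}$, the memory is $O(n)$ words, as for a single run of the power method. The number of measurements affects the memory only through the word length. The number of passes is $b\,n^{o(1)}$ when $\log(1/\epsilon)=o(\sqrt{\log n})$.

**Unbounded and constrained variants** A central feature of CD is that it needs no bound on the trace of the solution. We retain this feature, and we can also handle equality constraints. Both reductions are in Appendix B.

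**Theorem 2.** *Assume (2) and (4). Each of the following can be done with probability at least $9/10$, in $O(n+\Lambda(\epsilon^{-1}\log n)^{O(1)})$ words and $b\cdot\mathrm{qp}(\epsilon^{-1}\log n)$ passes, with the output represented as in Theorem 1.*

*(a) Find $X\in\mathbf S^n_+$ such that $F(X)\le F(Y)+\epsilon\,(1+(\mathbf{tr}Y)^2)$ for every $Y\in\mathbf S^n_+$.*

*(b) Given a feasible semidefinite program $p^\star=\min\{\mathbf{tr}(CY)\mid\mathcal G(Y)=g,\ Y\in\mathcal D\}$, find $X\in\mathcal D$ with $\mathbf{tr}(CX)\le p^\star+\epsilon$ and $\|\mathcal G(X)-g\|\le\epsilon$.*

### 3.2 The cost of recomputation

The quasi-polynomial factor comes only from Lemma 1, which concerns linear equations. The next result, proved in Appendix C, shows that removing it would have consequences for ordinary linear systems.

**Theorem 3.** *Suppose that, for some $c\ge1$, the output of Theorem 1 with $\Lambda=1$ can be obtained in $O(n+(\epsilon^{-1}\log n)^c)$ words and in time polynomial in the input size and $1/\epsilon$. Let $\gamma=1/(8c+2)$. Then, given $A\in\mathbf R^{d\times d}$ and $y$ with $\|A\|\le1$, $\|A^{-1}\|\le d^\gamma$, and $\|y\|\le1$, one can write out a vector within $d^{-\gamma}$ of $A^{-1}y$, with probability at least $9/10$, in polynomial time and $O(d^{1-\gamma})$ words.*

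Polynomial-time linear solvers with nearly linear space exist [15]. We know of none that uses space $d^{1-\gamma}$ for this class. Theorem 3 is a reduction and does not give an unconditional lower bound.

## 4 Low-rank recovery in the memory of the answer

Since the factors can be regenerated, we can form the sketch used in [10]. We can also compute the best rank-$r$ approximation directly. Write $X=ZZ^T$, where $Z$ has $K$ columns. Compute the $K\times K$ matrix $Z^TZ$ one entry at a time, find its $r$ leading eigenvectors $V$, and accumulate $ZV$ from one column of $Z$ at a time. This takes $O(nr+K^2)$ additional words.

When the solution has low rank, restarting from this approximation removes $\epsilon$ from the number of words. Suppose that $g=\mathcal G(X^\natural)$, where $X^\natural\in\mathcal D$ has rank $r$, and that for some $\kappa\ge2$,

$$
\lambda_r(X^\natural)\ge1/\kappa\quad\text{and}\quad\|X-X^\natural\|_F\le\kappa\|\mathcal G(X)-g\|\ \text{ for all }X\in\mathbf S^n_+.\tag{8}
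$$

Here $\lambda_r$ is the $r$th largest eigenvalue. The second condition is quadratic growth of the convex least squares problem. The proof of the following theorem is in Appendix D.

**Theorem 4.** *Assume (2), (4), and (8), with $r$ and $\kappa$ known and $b\ge\log\kappa$. There is a randomized algorithm that returns $U\in\mathbf R^{n\times r}$ with $\|UU^T-X^\natural\|_F\le\epsilon$. It uses $O(nr+\Lambda(\kappa\log n)^{O(1)})$ words and, in expectation, $b\log(1/\epsilon)\cdot\mathrm{qp}(\kappa\log n)$ passes.*

For $\Lambda=1$ and $\kappa$ up to a fixed power of $n$, the memory is within a constant factor of the size of $U$.

### 4.1 Examples

**Orthogonal measurements** Suppose that the $G_i$ are mutually orthogonal and have equal Frobenius norms, as when an orthonormal basis is subsampled. Under (2),

$$
mL_F=\sum_i\|G_i\|_F^2=\sum_{a,c}\sum_i(e_a^TG_ie_c)^2\le n^2 .
$$

We may therefore take $\Lambda=n^2/m$. With the same normalization as [10], the memory becomes $O(n+(n^2/m)\,\mathrm{poly}(\epsilon^{-1}\log n))$. This bound decreases as the number of measurements grows.

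**Positive semidefinite matrix completion** Here $\|\mathcal G(X)\|^2=\sum_{a,c}W_{ac}X_{ac}^2$, where $W$ is symmetric with entries in $[0,1]$. The linear term is $C=C_0+D$. The matrix $-C_0$ holds the weighted observations, scaled so that $\|C_0\|_F\le1$, and $D$ is a diagonal penalty. In this case the recurrence (7) can be made diagonal, as shown in Appendix E. The treatment of $C_0$ is in the spirit of sampling methods for low-rank approximation [11].

**Theorem 5.** *For these problems, Theorem 1 holds with $\Lambda=1$ and with $b\,(\epsilon^{-1}\log n)^{O(1)}$ passes.*

## Broader Impact

This work is theoretical and reports no experiments. It shows that storage proportional to the number of measurements is not an inherent cost of solving these convex problems.

## A Proof of Theorem 1

Append a zero row and column to every data matrix, and continue to call the dimension $n$. The optimal value is unchanged, and now $\lambda_{\min}(\nabla F(X))\le0$ for all $X$. By (2), $\|\nabla F(X)\|\le2$ on $\mathcal D$. Set

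$$
\tau=\frac{\epsilon}{100},\quad K=\Big\lceil\frac{16}{\epsilon}\Big\rceil,\quad H=\lceil6\log(20K)\rceil,\quad J=\Big\lceil\frac{\log(10\sqrt n)}{\tau}\Big\rceil,
$$

$$
N=3KHJ,\qquad\sigma^2=\frac{\tau^2}{20N},\qquad\nu=\frac1{2000J\sqrt n}.
$$

The algorithm creates at most $N$ vectors. Let $s$ be the least power of two with $44\Lambda n^2/s^3\le\sigma^2$. If $s>n$, use $P=Q=R=I$, in which case $\tilde T=T$ and each sketch still takes at most $s$ words.

**Rounding** The sketches in line 6 are taken from regenerated copies, whose entries are multiples of $2^{-\ell}$ and have error at most $2^{-\ell}$. The weights $\alpha_i$ are rounded in the same way. The scalars $c_j$ are multiples of $2^{-\ell}$ that satisfy

$$
1-\nu\le c_0\sqrt n\le1,\qquad1-\nu\le c_j\max\{\|y_j\|,1/4\}\le1 .
$$

The vectors themselves are *defined* by the exact recurrence (7) with these rounded coefficients. In particular, $\|w_j\|\le1$ and $\|q_t\|\le1$ always hold.

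Every sketching matrix has norm at most $n$. Hence $\|y_j\|=O(n^3)$, and rounding changes the right side of line 7 by $O(Kn^42^{-\ell})$. Choose $\ell=O(\log(n/\epsilon))$ large enough that this change, and the Euclidean error of each copy, are at most $\nu$, and that the $c_j$ can be found as above. Lemma 1 then applies with $\beta=O(b)$.

**Resources** Each execution of line 6 records $O(Ks)$ words, so the ledger has $O(NKs)$ words. We have $N=O(\epsilon^{-2}\log^2(n/\epsilon))$ and $s^3=O(\Lambda n^2N\epsilon^{-2})$. Therefore

$$
NKs=O\Big(n^{2/3}\big(\Lambda\epsilon^{-13}\log^8(n/\epsilon)\big)^{1/3}\Big).
$$

The memory bound follows from $x^{2/3}y^{1/3}\le x+y$. There are $O(NK)$ regenerations, and each takes $KbN^{O(\log N)}$ passes. This gives the pass bound.

**One run of the power method** Condition on everything before the start of a run. Let $\bar M=I-\frac14\nabla F(X_t)$. This matrix is positive semidefinite, and its largest eigenvalue $\mu$ lies in $[1,3/2]$. Let $e$ be a corresponding unit eigenvector.

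Let $M_j$ be the linear map applied to $w_{j-1}$ in line 7, without rounding. The $M_j$ are independent of each other and of $\omega$. By (3), (6), and Minkowski's inequality, every fixed $z$ satisfies

$$
\mathbf EM_j=\bar M,\qquad\mathbf E\|(M_j-\bar M)z\|^2\le\sigma^2\|z\|^2.\tag{9}
$$

With $\gamma_j=1/c_j$, the actual vectors satisfy

$$
\gamma_jw_j=y_j=M_jw_{j-1}+\rho_j,\qquad\|\rho_j\|\le\nu,
$$

where $\rho_j$ is independent of $M_{j+1},\dots,M_J$. We claim that, with probability at least $1/6$,

$$
\max_{1\le j\le J}\gamma_j>(1-\tau)\mu.\tag{10}
$$

Write $\Pi_j=M_J\cdots M_{j+1}$, with $\Pi_J=I$. Applying (9) repeatedly and using $J\sigma^2\le1/200$ gives

$$
\mathbf E\|\Pi_jz\|^2\le(\mu^2+\sigma^2)^{J-j}\|z\|^2\le1.01\,\mu^{2(J-j)}\|z\|^2.\tag{11}
$$

Since $\mathbf E\,\Pi_0e=\mu^Je$, it follows that $\mathbf E\|\Pi_0e-\mu^Je\|^2\le0.01\mu^{2J}$. So, with probability at least $0.96$, we have $\|\Pi_0^Te\|\ge e^T\Pi_0e\ge\mu^J/2$.

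For fixed $z$, four-wise independence gives $\mathbf E(z^T\omega)^2=\|z\|^2$ and $\mathbf E(z^T\omega)^4\le3\|z\|^4$. By the Paley-Zygmund inequality, $|z^T\omega|\ge\|z\|/2$ with probability at least $3/16$. Taking $z=\Pi_0^Te$, we conclude that

$$
\|\Pi_0w_0\|\ge\frac{\mu^J}{5\sqrt n}
$$

with probability at least $0.18$. By (11) and Markov's inequality, with probability at least $0.99$,

$$
\sum_{j=1}^J\mu^{j-1}\|\Pi_j\rho_j\|\le200J\nu\mu^J=\frac{\mu^J}{10\sqrt n}.
$$

These two bounds hold together with probability at least $0.17>1/6$. Suppose that they hold and that (10) fails. Unrolling the iteration gives

$$
\gamma_1\cdots\gamma_J\,w_J=\Pi_0w_0+\sum_{j=1}^J\gamma_1\cdots\gamma_{j-1}\,\Pi_j\rho_j .
$$

Taking norms yields $(1-\tau)^J\ge1/(10\sqrt n)$, which contradicts the choice of $J$. This proves the claim.

**The selected direction** The probability that (10) fails in all $H$ runs of some outer iteration is at most $K(5/6)^H\le1/20$. By (9) and Markov's inequality, the probability that $\|(M_j-\bar M)w_{j-1}\|>\tau$ at some step of the algorithm is at most $N\sigma^2/\tau^2=1/20$. Assume from now on that neither event occurs.

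The step selected in line 11 has $\gamma_j>(1-\tau)\mu$. Then $(1-\nu)\gamma_j>1/4$, so $\|y_j\|\ge(1-\nu)\gamma_j$. It follows that

$$
\|\bar Mq_t\|\ge(1-\nu)(1-\tau)\mu-\tau-\nu\ge\mu-3\tau .
$$

Since $0\preceq\bar M\preceq\mu I$, we have $q_t^T\bar Mq_t\ge\|\bar Mq_t\|^2/\mu\ge\mu-6\tau$. Using $\|q_t\|\le1$, we obtain

$$
q_t^T\nabla F(X_t)q_t\le\lambda_{\min}(\nabla F(X_t))+24\tau=\min_{Y\in\mathcal D}\mathbf{tr}(\nabla F(X_t)Y)+24\tau.\tag{12}
$$

**Convergence** The remainder is the standard argument [10, 13]. The iterates satisfy $X_{t+1}=(1-\theta_t)X_t+\theta_tq_tq_t^T$ with $\theta_t=2/(t+2)$. Let $\Delta_t=F(X_t)-\min_{\mathcal D}F-24\tau$. By (2), (12), and convexity,

$$
\Delta_{t+1}\le(1-\theta_t)\Delta_t+2\theta_t^2 .
$$

Induction gives $\Delta_t\le8/(t+2)$ for $t\ge1$, so $F(X_K)\le\min_{\mathcal D}F+0.74\epsilon$.

To define the output, replace each $q_i$ by $1-\nu$ times its regenerated copy, and delete the appended coordinate. The resulting matrix is feasible, and the objective changes by at most $8\nu$. ∎

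## B Proof of Theorem 2

(a) Let $k$ be a power of two in $[1/\epsilon,2/\epsilon]$. The function $F(kZ)/k^2$ has the form (1) with $C$ replaced by $C/k$. Apply Theorem 1 to it with accuracy $k^{-3}$, and let $X=kZ$. Then $F(X)\le F(Y)+1/k$ whenever $\mathbf{tr}Y\le k$. In particular, $F(X)\le1/k$. If $\mathbf{tr}Y>k$, then

$$
F(Y)+\epsilon(\mathbf{tr}Y)^2\ge-\mathbf{tr}Y+(\mathbf{tr}Y)^2/k\ge0,
$$

so the claim holds in this case too.

(b) Feasibility gives $\|g\|\le1$. Let $\lambda$ be a power of two in $[\epsilon^2/10,\epsilon^2/5]$, and let

$$
F_1(X)=\tfrac12\|\mathcal G(X)-g\|^2+\lambda\,\mathbf{tr}(CX).
$$

Up to an additive constant, $F_1/4$ has the form (1) and satisfies (2) and (4). Theorem 1 with accuracy $\lambda\epsilon/4$ gives $X\in\mathcal D$ with $F_1(X)\le\lambda p^\star+\lambda\epsilon$. Hence $\mathbf{tr}(CX)\le p^\star+\epsilon$. Since $p^\star-\mathbf{tr}(CX)\le2$, we also have $\|\mathcal G(X)-g\|^2\le5\lambda\le\epsilon^2$. ∎

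## C Proof of Theorem 3

We use the following fact here and in Appendix D. Every matrix $Z$ is the off-diagonal block of a positive semidefinite matrix of trace $2\|Z\|_1$. Indeed, if $Z=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition, take $\sum_i\sigma_i(u_i,v_i)(u_i,v_i)^T$.

Let $x=A^{-1}y$, and let $h$ be a power of four in $[d^\gamma,4d^\gamma]$. Then $\|x\|\le h$. Arrange the entries of $x/(2h^{3/2})$ in a $\lceil d/h\rceil\times h$ matrix, padded with zeros. Its nuclear norm is at most $1/2$, so it is the off-diagonal block of a matrix in $\mathcal D$ of order $n=\lceil d/h\rceil+h$.

Let $z(X)$ list the corresponding $d$ entries of $X$. Set $\mathcal G(X)=Az(X)$ and $g=y/(2h^{3/2})$. Then $L_F\le1$, and the minimum of $\frac12\|\mathcal G(X)-g\|^2$ over $\mathcal D$ is zero. A solution of accuracy $\epsilon=h^{-7}/8$ satisfies

$$
\|2h^{3/2}z(X)-x\|\le2h^{5/2}\sqrt{2\epsilon}=1/h .
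$$

We write out the off-diagonal block one column at a time by regenerating the factors. The memory is $O(d^{1-\gamma}+(d^{7\gamma}\log d)^c)=O(d^{1-\gamma})$ words. ∎

## D Proof of Theorem 4

Round $\kappa$ up to a power of two. Condition (8) and $\mathbf{tr}X^\natural\le1$ imply $r\le\kappa$. Let $\mathrm{res}(U)=\|\mathcal G(UU^T)-g\|$, which can be evaluated in one pass.

**Truncation** Let $X\succeq0$, and let $UU^T$ be its best rank-$r$ approximation. Then $\|UU^T-X^\natural\|_F\le2\|X-X^\natural\|_F$. The matrix $UU^T-X^\natural$ has rank at most $2r\le\kappa^2$, so (2) and (8) give

$$
\mathrm{res}(U)\le2\kappa^2\|\mathcal G(X)-g\|.\tag{13}
$$

Let $\delta_0=\kappa^{-6}/128$. Apply Theorem 1 to $\frac12\|\mathcal G(X)-g\|^2$ with accuracy $\kappa^{-O(1)}$, and truncate as in Section 4. By (13), this gives $\mathrm{res}(U)\le\delta_0$ with probability at least $9/10$.

**Halving the residual** Suppose that $\mathrm{res}(U)\le\delta$, where $\delta\le\delta_0$ is a power of two. Then $\|UU^T-X^\natural\|_F\le\kappa\delta$ and $\|U\|^2\le2$. Lemma 5.4 of [18] states that, for $U,V\in\mathbf R^{n\times r}$,

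$$
\min_{O^TO=I}\|U-VO\|_F^2\le\frac{\|UU^T-VV^T\|_F^2}{2(\sqrt2-1)\,\lambda_r(VV^T)}.
$$

Hence $X^\natural=(U+B)(U+B)^T$ for some $B$ with $\|B\|_F^2\le2\kappa^3\delta^2$. With $\rho=4\kappa^2\delta$, we have $\|B\|_1\le\sqrt r\|B\|_F\le\rho/2$.

Consider positive semidefinite matrices $Y$ of trace at most one, with diagonal blocks of orders $n,n,r$. Define

$$
\mathcal G'(Y)=\mathcal G(Y_{11}+Y_{23}U^T+UY_{23}^T),\qquad g'=\frac{g-\mathcal G(UU^T)}{\rho}.
$$

By the fact in Appendix C, one such $Y$ has $Y_{11}=0$ and $Y_{23}=B/\rho$. It satisfies $\|\mathcal G'(Y)-g'\|=\|\mathcal G(BB^T)\|/\rho\le\rho/4$.

The measurement matrices of $\mathcal G'$ satisfy

$$
u^TG_i'v=u_1^TG_iv_1+u_2^TG_i(Uv_3)+(Uu_3)^TG_iv_2 .
$$

Thus the new trilinear map is a sum of nine copies of $T$, composed with linear maps of norm at most $\sqrt2$. Also, $\|g'\|\le1$. After a constant rescaling, the objective $\frac12\|\mathcal G'(Y)-g'\|^2$ therefore satisfies (2) and (4). Its data have $O(b)$ bits and can be computed from $U$ during each pass.

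Theorem 1 with accuracy $\kappa^{-O(1)}$ now gives, with probability at least $9/10$, a feasible $Y$ such that

$$
\|\mathcal G'(Y)-g'\|\le\rho/4+\kappa^{-4}/64 .
$$

Let $X'=(U+\rho Y_{23})(U+\rho Y_{23})^T+\rho Y_{11}$, which is positive semidefinite. Since $\|Y_{23}\|_F^2\le\mathbf{tr}Y_{22}\,\mathbf{tr}Y_{33}\le1/4$,

$$
\|\mathcal G(X')-g\|\le\rho\,(\rho/2+\kappa^{-4}/64)\le\frac{\delta}{8\kappa^2}.
$$

We accumulate $Y_{23}$ in $nr$ words. Then $X'$ is a sum of $\kappa^{O(1)}$ rank-one terms whose factors are stored or can be regenerated, so we can truncate it as in Section 4. By (13), the new factor has residual at most $\delta/4$. Computing it to $O(b)$ bits leaves the residual at most $\delta/2$.

We check the residual after each attempt, including the initial one, and repeat the attempt if it fails. Each ledger is discarded after use. We stop when $\kappa\delta\le\epsilon$, at which point (8) certifies the output. The expected number of attempts is $O(\log(1/\epsilon))$. ∎

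## E Proof of Theorem 5

Here $L_F\le1$ and $T(q,q,w)=q\circ W(q\circ w)$. Replace line 7 of Algorithm 1 by

$$
y_j=w_{j-1}-\tfrac14\Big(Dw_{j-1}+C_0Rw_{j-1}+\sum_{i<t}\alpha_i\,q_i\circ W(Qq_i\circ Rw_{j-1})\Big).
$$

This map is linear in $w_{j-1}$ and has mean $\bar M$.

Let $\|q\|,\|w\|\le1$. The $a$th entry of $W(Qq\circ Rw)$ is $(Qq)^TW_a(Rw)$, where $W_a$ is the diagonal matrix formed from row $a$ of $W$. We have $\|W_a\|\le1$ and $\|W_a\|_F^2\le n$. By (5), the variance of this entry is at most $4/s+4n/s^2\le8n^2/s^3$. Multiplying by $q_a^2$ and summing over $a$ preserves this bound. Similarly, $\mathbf E\|C_0(Rw-w)\|^2\le2/s\le2n^2/s^3$.

By Minkowski's inequality, the total mean squared error is at most $18n^2/s^3\le\sigma^2$. So (9) holds, and the analysis in Appendix A applies.

Now every $A_{ji}$ in (7) is diagonal. To evaluate the recurrence modulo a prime, split the coordinates into at most $N$ groups of size at most $\lceil n/N\rceil$. For each group, compute and store the restrictions of $x_1,\dots,x_N$ in order. This takes $O(n+N)$ words and $N^{O(1)}$ passes. It replaces the first step of Appendix F, and the second step is unchanged. ∎

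## F Regenerating a vector

We prove Lemma 1 by combining doubling [16], the three-register construction of [2], and Chinese remaindering as in [8].

**Evaluation modulo a prime** Introduce $x_0=e_1$, $A_{00}=I$, and $A_{j0}=f_je_1^T$. Let $\mathbf A$ be the block matrix with blocks $A_{ji}$, where all undefined blocks are zero. Applying $\mathbf A$ to $(e_1,0,\dots,0)$ at least $j$ times makes block $j$ equal to $x_j$. Hence

$$
x_j=(\mathbf A^{2^h})_{j0}\,e_1\quad\text{for }h=\lceil\log_2N\rceil .
$$

Use three registers $R_1,R_2,R_3$, each of which holds $n$ residues modulo $p$. By induction on $h$, we construct a routine that performs

$$
R_1\leftarrow R_1\pm(\mathbf A^{2^h})_{ji}R_2
$$

and leaves the other two registers unchanged. It works for any ordering of the registers and any initial contents.

For $h=0$, this is one of the given operations. For $h\ge1$, loop over $l=0,\dots,N$. With $M=(\mathbf A^{2^{h-1}})_{jl}$ and $M'=(\mathbf A^{2^{h-1}})_{li}$, make the four recursive calls

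$$
R_1\leftarrow R_1\mp MR_3,\quad R_3\leftarrow R_3+M'R_2,\quad R_1\leftarrow R_1\pm MR_3,\quad R_3\leftarrow R_3-M'R_2 .
$$

Together they add $\pm MM'R_2$ to $R_1$ and restore $R_3$. Summing over $l$ gives the required update.

The routine makes $(4N+4)^h$ calls to the given operations and uses a stack of $O(h)$ words. Starting from $R_1=0$ and $R_2=e_1$, it returns $x_j$ modulo $p$.

**Recovering the leading bits** By (7), the vector $z=2^{\beta N}x_j$ has integer entries. Let $\Pi$ be the product of the first few odd primes. We stop adding primes when a floating-point estimate of $\rho=\Pi/2^{\beta N}$ first exceeds $2^{\beta+3}$. There are $O(\beta N)$ primes, each fits in a word, and they are generated as needed. We have $2^{\beta+2}\le\rho\le2^{O(b)}$, and $\rho$ can be computed to $O(b)$ significant bits without storing $\Pi$.

For each of these primes $p$, let $u_p$ be the inverse of $\Pi/p$ modulo $p$. It can be computed in $O(1)$ words. By the Chinese remainder theorem, entrywise,

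$$
\frac{x_j}{\rho}=\frac z\Pi\equiv\sum_p\frac{u_pz\bmod p}{p}\pmod1 .
$$

Process the primes one at a time, and accumulate this sum modulo one with $O(b)$ bits per entry. The entries of $x_j/\rho$ lie in $[-1/4,1/4]$, so the representative in $[-1/2,1/2)$ recovers them up to the accumulated rounding error. Multiplying by $\rho$ gives $x_j$ with entrywise error at most $2^{-\beta}$, provided that the constant in the word length is large enough. ∎
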